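# Saddle-to-Saddle Dynamics Is Not Generic in Scalar Two-Layer Networks with Tanh-Like Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

As the initialization scale tends to zero, gradient flow on a two-layer network with $\sigma(0)=0\neq\sigma'(0)$ approaches a limit trajectory selected by the initial imbalance ratio (Zhao et al., 2024). Does this trajectory end at a saddle, as the saddle-to-saddle picture predicts? The limit trajectories form a null set, so the usual saddle-avoidance theorems do not apply. We answer the question in two generic settings, for any fixed width, scalar output, squared loss and input dimension at least two.

First, fix $n\ge3$ samples in general position and add an arbitrarily small random smooth perturbation to the activation. Almost surely, the limit trajectory does not converge to a strict saddle. Unless one of its preactivations oscillates forever, it also gives the whole loss curve, uniformly in time and in probability, so there is no second diverging plateau.

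Second, take tanh, the population loss for a compactly supported input law whose support has interior, and a nondegenerate Gaussian random target. Almost surely, a bounded limit trajectory converges to a local minimum at which every neuron is active.

A three-point example shows that genericity is needed.

## 1 Introduction

Small initialization is often used to explain why neural networks learn simple functions. In the standard account, training leaves the origin, stalls at a saddle that represents a narrower network, recruits another neuron, and repeats. Each stall becomes arbitrarily long as the initialization scale $\alpha$ decreases. This behavior has been proved for several linear and ReLU models. It is conjectured much more broadly (Jacot et al., 2021), including for two-layer tanh networks (Kunin et al., 2025).

Zhao et al. (2024) found a feature of tanh-like networks that bears on this picture. All $m$ neurons leave the origin at the same exponential rate, and their relative sizes stay random as $\alpha\to0$. This *initial imbalance ratio* selects one of a family of limit trajectories. Zhao et al. showed that the limit trajectory predicts the outcome of training if it converges to a local minimum, and they left that hypothesis open. Saddle-to-saddle dynamics requires the hypothesis to fail.

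Randomness of the initialization does not decide between the two. The limit trajectories fill an $m$-dimensional manifold in a space of dimension $m(d+1)$, and in Example 1 almost all of them end at strict saddles. We show that such examples are exceptional. Our conclusions concern gradient flow at fixed width, with scalar output, squared loss, $d\ge2$ and $\sigma(0)=0\ne\sigma'(0)$.

**Effect of a generic activation.** For any $n\ge3$ samples in general position, a random smooth perturbation of the activation almost surely prevents convergence to a strict saddle. If the preactivations have finite or infinite limits, the probability of a further drop in the loss vanishes with $\alpha$ (Theorem 1). Overparameterized networks are included.

**Effect of a generic target.** For tanh with a population loss on a compact input domain with interior, the hypothesis of Zhao et al. holds for almost every target and imbalance ratio whose limit trajectory is bounded (Theorem 2). It then also holds for all sufficiently large samples (Corollary 1).

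**Controllability.** Both results follow from one fact about these two settings (Theorem 3). Perturbing the activation or the target can move the limit trajectory in every direction of parameter space, although all neurons receive the same perturbation.

## 2 Related works

Stepwise learning from small initialization has been established for matrix factorization under additional assumptions (Li et al., 2021), diagonal linear networks (Pesme and Flammarion, 2023), and ReLU networks on orthogonal inputs (Boursier et al., 2022; Town et al., 2026). Kumar and Haupt (2025) follow homogeneous networks up to the first critical point after the origin. Zhang et al. (2025) explain the phenomenon through invariant manifolds and argue heuristically that tanh networks need not exhibit it. Our theorems prove generic forms of that expectation.

Gradient methods avoid strict saddles from almost every starting point (Lee et al., 2019). This says nothing about the limit $\alpha\to0$. Non-transversal connections between saddles can be broken by general perturbations of a gradient field (Smale, 1961), but such perturbations leave the class of neural networks. Genericity within a restricted class has been studied for parabolic equations (Brunovský and Poláčik, 1997) and coupled cell networks (Joly, 2012).

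We borrow the adjoint, or Melnikov, method from this literature. The new difficulty is that one scalar function is evaluated by every neuron, on every sample, at many times. To separate these contributions we use the algebraic independence of the derivatives of a generic function, in the spirit of Le Gal (2010). Our description of critical points with duplicated neurons follows Fukumizu and Amari (2000).

## 3 Preliminaries

### 3.1 Notations

We consider
$$f_\theta(x)=\sum_{i=1}^m a_i\sigma(w_i\cdot x),\qquad \ell(\theta)=\frac12\int(f_\theta-y)^2\,d\rho,$$
where $x\in\mathbb R^d$, $d\ge2$, and $\theta=(a_i,w_i)_{i\le m}\in\mathbb R^M$ with $M=m(d+1)$. The activation is $C^\infty$ and satisfies $\sigma(0)=0\ne\sigma'(0)$.

Write $r=y-f_\theta$ and $G_\theta(w)=\int r(x)\sigma(w\cdot x)\,d\rho$. The gradient flow $\dot\theta=F(\theta):=-\nabla\ell(\theta)$ reads
$$\dot a_i=G_\theta(w_i),\qquad \dot w_i=a_i\nabla G_\theta(w_i).$$
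Its solution from $\theta$ is denoted by $\phi(\theta,t)$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

### 3.2 Limit trajectory and initial imbalance ratio

Let $\gamma=\sigma'(0)\int y(x)x\,d\rho$, and suppose $\mu:=|\gamma|>0$. For $\theta_0=(a_i^0,w_i^0)_{i\le m}$, put
$$t_\alpha=\mu^{-1}\log\alpha,\qquad h_\alpha(t)=\phi(\alpha\theta_0,t-t_\alpha)\quad(t\ge t_\alpha).$$
Zhao et al. (2024) proved that the *limit trajectory* $h(t)=\lim_{\alpha\to0}h_\alpha(t)$ exists. It depends on $\theta_0$ only through the numbers $c_i=(a_i^0+w_i^0\cdot\gamma/\mu)/2$. The initial imbalance ratio is $c/|c|$.

**Example 1.** Let $f_\theta(x)=\sum_i a_i\tanh(w_ix+b_i)$ with $m\ge2$. Take the inputs $-1,0,1$ with labels $1,2,1$. If all $c_i\ne0$, then $h$ converges to a strict saddle.

To see this, use oddness to assume $c_i>0$. By reflection symmetry, $w_i=0$ along $h$. The output is therefore a constant $\bar f$, and
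$$\dot a_i=(4-3\bar f)\tanh b_i,\qquad \dot b_i=(4-3\bar f)\,a_i\tanh'b_i.$$
Hence $a_i$ and $b_i$ are positive and increasing, $\bar f\to4/3$ exponentially, and $h$ converges. At the limit, choose $\delta w\ne0$ with $\sum_i a_i\tanh'(b_i)\,\delta w_i=0$. The second variation of $\ell$ in this direction is $\frac23\sum_i a_i\tanh''(b_i)\,\delta w_i^2<0$.

### 3.3 Generic activations and generic targets

Let $\omega=(\omega_k)_{k\ge1}$ be independent standard Gaussians, and let $\theta_0$ be a standard Gaussian vector independent of $\omega$. Probabilities refer to both.

**Setting A (finite sample, generic activation).** Here $\rho=\sum_{j=1}^n\delta_{x_j}$ with $n\ge3$. The data are fixed and in *general position*, meaning that:

- no two inputs are parallel or orthogonal;
- all labels $y_j$ are nonzero;
- the numbers $\gamma\cdot x_j$ are nonzero and distinct.

Almost every data set qualifies, also when a constant coordinate is appended to provide a bias.

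The activation is $\sigma=\sigma_0+\sum_k\omega_kg_k$, where $\sigma_0$ is any activation as in Section 3.1. The functions $g_k\in C_c^\infty(\mathbb R\setminus\{0\})$ satisfy $\sum_k\|g_k\|_{C^j}<\infty$ for every $j$. For each open interval $J\not\ni0$, the span of those $g_k$ supported in $J$ is dense in $C_c^\infty(J)$ in every $C^j$ norm.

To build such a family, take a countable dense family for each rational interval and rescale its members. The perturbation can be made as small as desired.

**Setting B (tanh, generic target).** Here $\sigma=\tanh$, and $\rho$ is a probability measure whose support is compact and has nonempty interior in $\mathbb R^d$. The target is $y=y_0+\sum_k\omega_ke_k$. The function $y_0\in L^2(\rho)$ is arbitrary, the $e_k$ have dense span in $L^2(\rho)$, and $\sum_k\|e_k\|_{L^2}<\infty$. Almost surely $\gamma\neq0$.

**Definition 1.** The vector $c$ is *admissible* if the numbers $c_i\,\gamma\cdot x_j$ (Setting A), or the numbers $|c_i|$ (Setting B), are nonzero and pairwise distinct.

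In both settings $c$ is almost surely admissible.

## 4 Effect of a generic activation

**Theorem 1.** *In Setting A, the following hold for every width $m$ and every $\eta>0$.*

1. *Almost surely, $h$ does not converge to a strict saddle.*
2. *Let $E_1$ be the event that $h(t)$ converges as $t\to\infty$. Then*
$$\lim_{\alpha\to0}\mathbb P\Big(E_1,\ \sup_{t\ge t_\alpha}|h_\alpha(t)-h(t)|>\eta\Big)=0.$$
3. *Let $E_2\supset E_1$ be the event that every preactivation $w_i\cdot x_j$ along $h$ has a limit in $[-\infty,\infty]$. Then*
$$\lim_{\alpha\to0}\mathbb P\Big(E_2,\ \sup_{t\ge t_\alpha}|\ell(h_\alpha(t))-\ell(h(t))|>\eta\Big)=0.$$

The proof is in Appendix A.3. In saddle-to-saddle dynamics, $h$ converges to a saddle that $h_\alpha$ later leaves for all small $\alpha$. By part 2 this has probability zero, even for degenerate saddles.

Part 3 also covers saddles at infinity. On $E_2$, the loss curve viewed on the time scale $\log(1/\alpha)$ tends in probability to a single step, located at $1/\mu$. No further step appears on a longer scale. The curve $\ell(h(t))$ may contain long plateaus, but their lengths do not depend on $\alpha$.

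The intuition is as follows. Near its end, the trajectory evaluates $\sigma$ only near finitely many points. Resampling $\sigma$ away from these points leaves the final dynamics unchanged, but it moves the point at which the trajectory enters them. We prove that this entry point moves in all $M$ directions. It therefore behaves like an ordinary random initialization.

## 5 Effect of a generic target

**Theorem 2.** *In Setting B, the following holds almost surely for every width $m$. If $h$ is bounded, then it converges to a local minimum of $\ell$ at which all $a_i\ne0$ and all $w_i\ne0$, and*
$$\lim_{\alpha\to0}\ \sup_{t\ge t_\alpha}|h_\alpha(t)-h(t)|=0.$$

The proof is in Appendix A.4. In particular, no dormant neuron is left to be recruited later.

Two additional difficulties arise here. A change of the target acts analytically on the loss, so it cannot leave the final dynamics exactly unchanged. Also, a neuron with zero output weight can sit on top of an active neuron. Such degenerate critical points persist under perturbation and must be excluded dynamically.

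**Corollary 1.** *In Setting B, draw $x_1,x_2,\dots$ independently from $\rho$, with labels $y(x_j)$. Almost surely, if $h$ is bounded, then for all sufficiently large $n$ the limit trajectory of the $n$-sample loss, with the same $\theta_0$, converges to a local minimum of that loss.*

The required $n$ depends on the width, the target, $\theta_0$ and the sample sequence.

## 6 Conclusion

In the two generic settings studied here, vanishing initialization does not produce a sequence of finite saddles. When the trajectory selected by the initial imbalance ratio converges, it describes all of training. This holds in probability for generic activations and almost surely for generic targets.

The results have limitations. Genericity is taken in a function space, and we do not prove the statement for tanh and almost every data set of a fixed size. Exact teacher networks form a null set in Setting B and are not covered there. We do not prove that $h$ is bounded or that $E_2$ holds. In Setting A, we do not show that the limit is a local minimum.

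## Appendix A. Proof of Theorems

We first establish a controllability result, Theorem 3, and then derive Theorems 1 and 2. By Fubini's theorem we may fix $\theta_0$ and work on the event that $c$ is admissible. All events below are Borel sets or their projections, hence measurable for the completed law. The constant $C$ may change from line to line.

In Setting A we assume that the inputs span $\mathbb R^d$. This loses nothing, since the component of $w_i$ orthogonal to their span is constant and of size $O(\alpha)$.

### A.1 Common tools

We describe both settings through one random function $g=g_0+\sum_k\omega_kg_k$.

- In Setting A, $g=\sigma$. The *sites* of $\theta$ are the numbers $z_{ij}=w_i\cdot x_j$.
- In Setting B, $g(w)=\int y(x)\tanh(w\cdot x)\,d\rho$, so that $\ell=\frac12\|f_\theta\|^2-\sum_ia_ig(w_i)+\text{const}$. The *sites* of $\theta$ are the vectors $\pm w_i$.

Near $\theta$, the field $F$ depends on $g$ only near the sites of $\theta$.

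A *test function* is a smooth compactly supported function that vanishes near $0$ and, in Setting B, is odd. On any ball, the span of the $g_k$ approximates every test function in every $C^j$ norm. In Setting A this is assumed.

In Setting B the span approximates every smooth odd function. Indeed, suppose a continuous functional $\Lambda$ on the odd $C^j$ functions on a ball annihilates all $g_k$. The analytic function $x\mapsto\Lambda(w\mapsto\tanh(w\cdot x))$ vanishes on the support of $\rho$, hence everywhere. All odd Taylor coefficients of tanh are nonzero, so $\Lambda$ annihilates all odd polynomials. Thus $\Lambda=0$.

**Lemma 1.** *Let $p=(c_i,c_i\gamma/\mu)_{i\le m}$.*

1. *As $t\to-\infty$, $h=e^{\mu t}p+O(e^{2\mu t})$ and $\dot h=\mu e^{\mu t}p+O(e^{2\mu t})$. For each $T$, $h_\alpha-h\to0$ uniformly on $[t_\alpha,T]$.*
2. *The point $h(T)$ depends continuously on the network loss in $C^3_{\rm loc}$. It is differentiable along perturbations $\delta g$ that vanish at $0$ and preserve $\gamma$. The derivative $\delta h(T)$ is continuous in $\delta g\in C^3_{\rm loc}$.*
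3. *If $\delta g$ is a test function, then $\delta\dot h=DF(h)\delta h+\delta F(h)$, and $\delta h=0$ for very negative $t$.*

*Proof.* Write $F(\theta)=L\theta+N(\theta)$, where $L$ has $m$ diagonal blocks $\begin{pmatrix}0&\gamma^\top\\ \gamma&0\end{pmatrix}$ and $DN(\theta)=O(|\theta|)$. Consider
$$h(t)=e^{\mu t}p+\int_{-\infty}^te^{(t-s)L}N(h(s))\,ds.$$
For sufficiently negative $T_0$, the right side is a contraction on the unit ball of the norm $\sup_{t\le T_0}e^{-3\mu t/4}|h(t)|$.

Extended by zero to $t<t_\alpha$, the function $h_\alpha$ solves the same equation with first term $\mathbf 1_{t\ge t_\alpha}\alpha e^{(t-t_\alpha)L}\theta_0$. In this norm, that term differs from $e^{\mu t}p$ by $O(\alpha^{1/4})$. The claims follow from the equation, the dependence of fixed points on parameters, and the smoothness of the flow on $[T_0,T]$. ∎

An *expression* is a smooth function, defined on an open set, of a vector $u\in\mathbb R^N$ and of finitely many derivatives of $g$ at finitely many points that depend linearly on $u$. We use only countably many expressions, so the next lemma applies to all of them at once.

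**Lemma 2.** *Almost surely, the following hold.*

1. *Let $\Psi$ be an expression with values in $\mathbb R^q$. If $\Psi(u)=0$ and the derivative of $\Psi(u)$ along the span of the $g_k$ is onto, then $D_u\Psi$ is onto. In particular, there is no such zero when $q>N$.*
2. *Let $V$ and $R$ be expressions, with $R$ scalar. Let $u(\tau)$ solve $u'=V(u)$ near $\tau=0$, with $R(u(\tau))\equiv0$. For a test function, let $\delta R(\tau)$ be the first variation of $R$ along the solution with the same initial value. Then the functions $\delta R$ have only finitely many different finite orders of vanishing at $0$.*

*Proof.* For part 1, choose $q$ coordinates $s$ of $\omega$ and freeze the others. The zeros $(u,s)$ at which $D_s\Psi$ is invertible form a manifold. By Sard's theorem, almost every $s$ is a regular value of its projection onto $s$. At such values $D_u\Psi$ is onto. Take the union over the countably many choices of coordinates.

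For part 2, the Taylor coefficients of $R(u(\tau))$ are expressions in $u(0)$. Suppose $N+1$ test functions give $N+1$ different finite orders. Let $\Psi$ list the Taylor coefficients of those orders. Its derivative along these test functions is triangular and invertible. By density, its derivative along the span of the $g_k$ is onto. This contradicts part 1. ∎

**Lemma 3 (Differentiation rule).** *In Setting A, let $u'=V(u)$ and $R(u)\equiv0$ on an interval, where $V$ and $R$ involve derivatives of $\sigma$ of order at most $k$. Let $s(\tau)$ be one of their evaluation points, with $s\ne0$ and $s'\ne0$. Suppose every other evaluation point is either identically equal to $s$ or nowhere equal to $s$. Then, on the event of Lemma 2,*
$$\frac{\partial R}{\partial\,\sigma^{(k)}(s)}\equiv0,$$
*where all occurrences of $\sigma^{(k)}(s)$ are treated as one variable.*

*Proof.* Take any point of the interval as $\tau=0$. Use a test function $\varphi$ that equals $(z-s(0))^q$ near $s(0)$ and vanishes near the evaluation points different from $s(0)$. Its direct effect on $V$ is $O(\tau^{q-k})$, so $\delta u=O(\tau^{q-k+1})$. Hence
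$$\delta R=\frac{\partial R}{\partial\,\sigma^{(k)}(s)}\,\varphi^{(k)}(s(\tau))+O(\tau^{q-k+1}).$$
If the partial derivative were nonzero at $0$, then $\delta R$ would have exact order $q-k$ for every $q>k$. Lemma 2 forbids this. ∎

The rule can be iterated. If $R$ is a polynomial in several such variables, it is therefore the zero polynomial in them at each $\tau$.

### A.2 Controllability of the limit trajectory

**Theorem 3.** *Assume that $c$ is admissible and, in Setting B, that $h$ is bounded. Almost surely there is a time $T_*$ with the following property. Let $I\subset(-\infty,T_*)$ be a bounded open interval, let $O$ be an open set containing the sites of $h(t)$ for all $t\in I$, and let $T\ge T_*$. Then the map $\varphi\mapsto\delta h(T)$, on test functions supported in $O$, is onto $\mathbb R^M$.*

Suppose a vector $\lambda(T)$ is orthogonal to the range. Extend it by the adjoint equation $\dot\lambda=-DF(h)\lambda$. Since $DF$ is symmetric, Lemma 1 gives
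$$\int_{-\infty}^T\lambda\cdot\delta F(h)\,dt=0\tag{1}$$
for all test functions supported in $O$. It suffices to show that $\lambda=0$ on $I$. In each setting, $T_*$ is chosen independently of $\lambda$, $I$ and $T$.

**Proof in Setting A.** By Lemma 1 and admissibility, there is $T_0$ such that for $t\le T_0$:

- the sites $z_{ij}$ are nonzero and distinct, and $z_{ij}\dot z_{ij}>0$;
- $|a_i|\ge|a|/C>0$ and $|r_j|\ge1/C$ for all $i,j$.

We take $T_*\le T_0$. Write $\lambda_{ij}=\lambda_{w_i}\cdot x_j$, and let $D_\lambda$ be the derivative in the direction $\lambda$. Since $\delta F=\nabla\sum_{i,j}r_ja_i\varphi(z_{ij})$, equation (1) becomes
$$\int_{-\infty}^T\sum_{i,j}\big[D_\lambda(r_ja_i)\,\varphi(z_{ij})+r_ja_i\lambda_{ij}\,\varphi'(z_{ij})\big]\,dt=0.$$

*Step 1: a pointwise identity.* Fix $i$, two indices $j\ne j'$, and a subinterval $I'\subset I$. By Sard's theorem, $z_{ij}(I')$ contains a common regular value of all the sites, different from their values at time $T$. All sites tend to $0$ as $t\to-\infty$, so this value is attained finitely many times.

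Over a small interval $J\subset O$ around it, there are thus finitely many smooth branches $b=(i_b,j_b,t_b)$ with $z_{i_bj_b}(t_b(z))=z$. Let $b=0$ be the branch with indices $(i,j)$ and $t_0(z)\in I'$. Changing variables and integrating by parts gives
$$\sum_b\left\{\frac{D_\lambda(r_{j_b}a_{i_b})}{|\dot z_{i_bj_b}|}-\frac d{dz}\,\frac{r_{j_b}a_{i_b}\lambda_{i_bj_b}}{|\dot z_{i_bj_b}|}\right\}=0\quad\text{on }J,\tag{2}$$
where term $b$ is evaluated at time $t_b(z)$.

As functions of $z$, the pairs $(h(t_b),\lambda(t_b))$ solve the flow and adjoint equations divided by $\dot z_{i_bj_b}$. Together they form a system $u'=V(u)$ of the kind in Lemma 3. Shrink $J$ so that any two sites of the states $h(t_b(z))$ are either identically equal or nowhere equal on $J$.

*Step 2: the site $z_{ij'}(t_0(z))$ coincides with no other site.* The sites of $\theta:=h(t_0)$ are distinct. So suppose that $z_{ij'}(t_0)$ equals a site of $\tilde\theta:=h(t_b)$ with $b\ne0$. Tildes mark quantities evaluated at $\tilde\theta$.

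Let $v_1,v_2$ be the time derivatives of $z_{ij},z_{ij'}$ at $\theta$. Let $\tilde v_1,\tilde v_2$ be those of the two matching sites at $\tilde\theta$, the first of which has indices $(i_b,j_b)$. Differentiating the coincidence in $z$ gives
$$v_2\tilde v_1=v_1\tilde v_2.\tag{3}$$

Apply Lemma 3 with $k=1$ to the system for $(\theta,\tilde\theta)$. Then (3) is a polynomial identity in the $mn$ variables $\xi_{kl}=\sigma'(z_{kl}(t_0))$. We have
$$v_1=a_i\sum_lr_l\,(x_l\cdot x_j)\,\xi_{il},\qquad v_2=a_i\sum_lr_l\,(x_l\cdot x_{j'})\,\xi_{il}.$$
These linear forms are not proportional, because $x_j$ and $x_{j'}$ are not parallel. The polynomial $\tilde v_1$ is nonzero and has degree at most one. By unique factorization, $\tilde v_1=\kappa v_1$ with $\kappa=\kappa(z)\ne0$.

Each of $\xi_{i1},\dots,\xi_{in}$ occurs in $v_1$. So the $n$ sites of neuron $i_b$ at $\tilde\theta$ are those of neuron $i$ at $\theta$, rearranged by a permutation $\pi$. Comparing coefficients gives
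$$\tilde a_{i_b}\tilde r_{\pi l}\,(x_{\pi l}\cdot x_{j_b})=\kappa\,a_ir_l\,(x_l\cdot x_j)\neq0\qquad(l\le n).\tag{4}$$
Hence the $z$-derivative of $\log|\tilde r_{\pi l}/r_l|$ does not depend on $l$. For $l\ne l'$, this says
$$\tilde v_1\Big(\frac{\dot r_l}{r_l}-\frac{\dot r_{l'}}{r_{l'}}\Big)=v_1\Big(\frac{\dot{\tilde r}_{\pi l}}{\tilde r_{\pi l}}-\frac{\dot{\tilde r}_{\pi l'}}{\tilde r_{\pi l'}}\Big),\tag{5}$$
where
$$\dot r_l=-\sum_k\dot a_k\sigma(z_{kl})-\sum_ka_k^2\,\xi_{kl}\sum_{q}r_q\,(x_q\cdot x_l)\,\xi_{kq}.$$

By Lemma 3, equation (5) is again a polynomial identity in $\xi$. Substitute $\tilde v_1=\kappa v_1$ and cancel $v_1$. On the left, $\xi_{kl}^2$ has coefficient $-\kappa a_k^2|x_l|^2\ne0$, so $\xi_{kl}$ must occur on the right. As $k$ and $l$ are arbitrary, all $mn$ distinct sites of $\theta$ are sites of $\tilde\theta$. The two states therefore have the same sites.

Now sum the absolute values of the coefficients of the squares on each side. This gives $|\tilde a|^2\le C|\kappa||a|^2$. The residual is bounded along the flow, so (4) gives $|\kappa|\le C|\tilde a|/|a|$. Thus $|\tilde a|\le C|a|$. Since the sites agree, $|\tilde\theta|\le C|\theta|$, with $C$ independent of $t_0$ and $t_b$.

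If $T_*$ is sufficiently negative, this forces $\ell(\tilde\theta)>\ell(h(T_0))$, hence $t_b<T_0$. On $(-\infty,T_0]$ the function $\max_{k,l}|z_{kl}|$ is strictly increasing, so $t_b=t_0$. The sites at this time are distinct, so $b=0$. This is a contradiction.

*Step 3: the adjoint solution vanishes.* Expand the derivative in (2) using the differential equations. By Step 2, the variable $\sigma''(z_{ij'}(t_0))$ occurs only in term $b=0$. Its coefficient in $\dot\lambda_{ij}$ is $-a_ir_{j'}(x_j\cdot x_{j'})\lambda_{ij'}$. Its coefficient in $\ddot z_{ij}$ is $a_ir_{j'}(x_j\cdot x_{j'})\dot z_{ij'}$. Its coefficient in (2) is therefore
$$\frac{a_i^2\,r_jr_{j'}\,(x_j\cdot x_{j'})}{|\dot z_{ij}|^3}\,\big(\lambda_{ij'}\dot z_{ij}+\lambda_{ij}\dot z_{ij'}\big).$$
By Lemma 3 with $k=2$, this vanishes. Since $I'$ was arbitrary, continuity gives
$$\frac{\lambda_{ij}}{\dot z_{ij}}+\frac{\lambda_{ij'}}{\dot z_{ij'}}=0\quad\text{on }I,\text{ for all }j\ne j'.$$
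As $n\ge3$, every $\lambda_{ij}$ vanishes, so $\lambda_{w_i}=0$ on $I$. The adjoint equation now reads
$$0=\dot\lambda_{w_i}=-\lambda_{a_i}\gamma+O(|h||\lambda|).$$
For sufficiently negative $T_*$, this gives $\lambda=0$ on $I$. ∎

**Proof in Setting B.** Put $W(t)=\max_l|w_l(t)|$. For $t$ below some $T_0$, the norms $|w_l(t)|$ are nonzero, distinct and have positive derivatives. For $t\ge T_0$, the function $W$ is bounded away from zero, because $h$ is bounded and $\ell(h(t))\le\ell(h(T_0))<\ell(0)$. So we can choose $T_*\le T_0$ such that
$$W(t')\ne W(t)\quad\text{whenever }t<T_*\text{ and }t'\ne t.\tag{6}$$

*Step 1: early arcs are not retraced.* Fix $i$ and a subinterval $I'\subset I$. We claim that for some $t\in I'$, the equation $w_k(t')=\pm w_i(t)$ has no solution with $t'\le T$ and $(k,t')\ne(i,t)$.

Call a time exceptional if some $a_l$, $w_l$, $\dot w_l$ or $w_l\pm w_{l'}$ (with $l\ne l'$) vanishes. By analyticity and Lemma 1, only finitely many times up to $T$ are exceptional.

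If the claim fails, then for one index $k$ and one sign there are uncountably many solutions $(t,t')$ with nonexceptional times. One of these is an accumulation point of the others, and there the two regular analytic arcs coincide. We have $t\ne t'$, since the norms at time $t$ are distinct.

By (6), after exchanging the two arcs if necessary, $W(t')>W(t)$. Let neuron $l$ attain $W(t')$. Then $l\ne k$, and $\pm w_l(t')$ differ from all other sites of the two states.

Parametrize both states by a common affine coordinate $\tau$ along the shared arc, with $\tau=0$ at the chosen point. Let $\mathbf n$ be a unit normal to the arc there. Then $R=\mathbf n\cdot(w_i\mp w_k)$ vanishes identically, with $w_i$ taken from the first state and $w_k$ from the second. We include $\mathbf n$ and the coefficients of the coordinate among the components of $u$, as constants.

Take a test function equal to $(e\cdot(w-w_l(t')))^q$ near $w_l(t')$ and zero near the sites of the other neurons, where $e\cdot\dot w_l(t')\ne0$. The first state is unaffected. In the second, $\delta w_l=\kappa\tau^qe+O(\tau^{q+1})$ with $\kappa\ne0$, and all other components vary by $O(\tau^{q+1})$. Hence
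$$\delta\dot w_k=-a_ka_l\kappa\,\tau^qSe+O(\tau^{q+1}),\qquad S=\int\sigma'(w_k\cdot x)\sigma'(w_l\cdot x)\,xx^\top d\rho\succ0.$$
Choose $e$ so that also $\mathbf n\cdot Se\ne0$. Varying the time change contributes only $O(\tau^{q+2})$ to $\delta R$, because $\mathbf n\cdot\dot w_k=O(\tau)$. So $\delta R$ has exact order $q+1$ for every $q\ge2$. This contradicts Lemma 2 and proves the claim.

*Step 2: the adjoint solution vanishes.* Take $t$ as in the claim. By compactness, a small neighborhood of $\pm w_i(t)$ is visited, up to time $T$, only by this one arc. For test functions supported there, (1) reads
$$\int\big[\lambda_{a_i}\varphi(w_i)+a_i\lambda_{w_i}\cdot\nabla\varphi(w_i)\big]\,dt=0.$$
Test functions that vanish on the arc show that $\lambda_{w_i}$ is tangent to it. Put $\gamma_i=\nabla G_\theta(w_i)$, so that $\dot w_i=a_i\gamma_i$. Integration by parts then gives
$$\lambda_{w_i}=\chi_i\gamma_i,\qquad\lambda_{a_i}=\dot\chi_i,\qquad\text{where }\chi_i=\frac{\gamma\cdot\lambda_{w_i}}{\gamma\cdot\gamma_i}.$$
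By density and continuity, these identities hold on all of $I$.

They imply $\dot\lambda_{w_i}=\lambda_{a_i}\gamma_i+\chi_i\dot\gamma_i$, whose leading term is $+\lambda_{a_i}\gamma$. In the adjoint equation, the leading term of $\dot\lambda_{w_i}$ is $-\lambda_{a_i}\gamma$. Subtracting gives $\lambda_{a_i}=\beta_i(h)\cdot\lambda$, where $\beta_i$ is smooth near $0$ and $\beta_i(0)=0$. So both $\lambda_{a_i}$ and $\dot\lambda_{a_i}$ are $O(|h||\lambda|)$.

The adjoint equation also gives $\dot\lambda_{a_i}=-\gamma\cdot\lambda_{w_i}+O(|h||\lambda|)$. Hence $\chi_i=O(|h||\lambda|)$. Altogether $|\lambda|\le C|h||\lambda|$ on $I$, and $\lambda=0$ if $T_*$ is sufficiently negative. ∎

### A.3 Proof of Theorem 1

*Localization.* On $E_2$, the limits of the sites form a finite set $Z\subset[-\infty,\infty]$. Choose $I$ and a bounded set $O$ as in Theorem 3, with $\overline O\cap Z=\emptyset$. Choose a neighborhood $V$ of $Z$, disjoint from $O$, that is a finite union of rational open intervals and half-lines. Choose an integer $T\ge T_*$ such that all sites of $h(t)$ lie in $V$ for $t\ge T$.

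By Theorem 3 and density, there are $M$ coordinates $s=(\omega_{k_1},\dots,\omega_{k_M})$ such that the functions $g_{k_1},\dots,g_{k_M}$ vanish on $V$ and $D_sh(T)$ is invertible.

There are countably many choices of $(V,T,k_1,\dots,k_M)$. It therefore suffices to fix one, and to work on the event $E$ that the sites stay in $V$ from time $T$ on and $D_sh(T)$ is invertible. Freeze the other coordinates of $\omega$, and write $H(s)=h(T)$ and $H_\alpha(s)=h_\alpha(T)$.

The chosen $g_k$ vanish near $0$. So up to some fixed early time, and for small $\alpha$, neither $h$ nor $h_\alpha$ depends on $s$. Lemma 1 and the smoothness of the flow then give $H_\alpha\to H$ in $C^1_{\rm loc}$.

Let $U$ be the open set of parameters whose sites all lie in $V$. On $U$, the loss does not depend on $s$. Neither does the Borel set $U_+$ of points whose forward orbits stay in $U$. On $E$ we have $H(s)\in U_+$.

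*Part 1.* The points whose orbits converge to a strict saddle form a Lebesgue null set. This is the theorem of Lee et al. (2019), applied to the time-one map. The part of this set inside $U_+$ does not depend on $s$. Since $H$ is a local diffeomorphism at each point of $E$, the preimage in $E$ is null.

*Parts 2 and 3.* Consider a small ball around a point where $DH$ is invertible. For small $\alpha$, the maps $H_\alpha$ and $H$ are injective on it, with Jacobians bounded away from zero. Approximating by continuous functions in $L^1$ shows that
$$\Phi\circ H_\alpha\to\Phi\circ H\quad\text{in }L^1\text{ on this ball, for every bounded Borel }\Phi.\tag{7}$$
Countably many such balls cover $E$. After integrating over the frozen coordinates, (7) gives convergence in probability on $E$.

Taking $\Phi=\mathbf 1_{U_+}$ shows that $\mathbb P(E,\ H_\alpha\notin U_+)\to0$. In the next two choices, $\Phi$ is set to zero outside $U_+$, so that it does not depend on $s$.

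For part 2, take $\Phi_{T'}(\theta)=\min\{1,\operatorname{diam}\phi(\theta,[T',\infty))\}$. When $H,H_\alpha\in U_+$,
$$\min\Big\{1,\sup_{t\ge t_\alpha}|h_\alpha-h|\Big\}\le\sup_{t_\alpha\le t\le T+T'}|h_\alpha-h|+\Phi_{T'}(H_\alpha)+\Phi_{T'}(H).$$
As $\alpha\to0$, the right side tends in probability to $2\Phi_{T'}(H)$. On $E_1$, this tends to zero as $T'\to\infty$.

For part 3, take $\Phi(\theta)=\arctan\lim_{t\to\infty}\ell(\phi(\theta,t))$. By (7), the final loss of $h_\alpha$ tends in probability to that of $h$. Both loss curves are nonincreasing, and their difference tends to zero uniformly up to any fixed time. So it tends to zero uniformly over all times, in probability. ∎

### A.4 Proof of Theorem 2

Call a width-$k$ parameter $\vartheta=(A_l,v_l)_{l\le k}$ *irreducible* if all $A_l\ne0$ and the $2k$ vectors $\pm v_l$ are distinct. The sign change $(a_i,w_i)\mapsto(-a_i,-w_i)$ preserves the loss and the metric, and we use it freely.

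**Lemma 4.** *In Setting B, almost surely, every critical point $\theta^*$ with $\ell(\theta^*)<\ell(0)$ and positive semidefinite Hessian has the following form, up to sign changes.*

1. *There are an irreducible critical point $\vartheta$ of a width-$k$ loss, with invertible Hessian, and a partition of the neurons into $k$ clusters. In cluster $l$, all $w_i^*=v_l$ and $\sum_i a_i^*=A_l$.*
2. *The matrices $B_l=\nabla^2G_{\theta^*}(v_l)$ are invertible.*
3. *With $D=\{i:a_i^*=0\}$, the kernel of $\nabla^2\ell(\theta^*)$ is*
$$K=\Big\{\delta\theta:\ \sum_i\delta a_i=0\text{ in each cluster},\ \ \delta w_i=0\text{ for }i\notin D\Big\}.$$

*Proof.* An irreducible $\vartheta$ is critical exactly when $G=G_\vartheta$ and $\nabla G$ vanish at each $v_l$. Perturbations of $g$ change the derivatives of $G$ freely at finitely many nonzero points that are distinct up to sign. They change $\nabla G(0)$ freely at the same time. Lemma 2(1) therefore shows that the Hessian at $\vartheta$ is invertible.

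Now add any one of the following conditions:

- $B_l\xi=0$, for an unknown $\xi$ with one coordinate equal to $1$;
- $G(w)=0$ and $\nabla G(w)=0$, for an unknown $w\notin\{0,\pm v_1,\dots,\pm v_k\}$;
- $\nabla G(0)=0$.

Each enlarged system has more equations than unknowns, and its derivative in $g$ is onto. By Lemma 2(1), almost surely none has a solution.

With $G=G_{\theta^*}$, the second variation of $\ell$ at $\theta^*$ is
$$\|\delta f\|^2-2\sum_i\delta a_i\,\nabla G(w_i^*)\cdot\delta w_i-\sum_ia_i^*\,\delta w_i^\top\nabla^2G(w_i^*)\,\delta w_i.$$
Criticality gives $G(w_i^*)=0$ for all $i$, and $\nabla G(w_i^*)=0$ for $i\notin D$. Semidefiniteness gives $\nabla G(w_i^*)=0$ for $i\in D$ as well.

Merge neurons whose weights agree up to sign, and discard zero terms. Since $f_{\theta^*}\ne0$, this yields an irreducible critical point $\vartheta$ with $k\ge1$. The exclusions above prove parts 1 and 2.

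For part 3, put $\delta A_l=\sum_i\delta a_i$, $\delta v_l=\sum_ia_i^*\delta w_i/A_l$ and $\zeta_i=\delta w_i-\delta v_l$ within cluster $l$. The second variation equals the width-$k$ Hessian form at $(\delta A,\delta v)$, minus $\sum_l\sum_i a_i^*\zeta_i^\top B_l\zeta_i$. In each cluster, the latter form is nondegenerate on $\{(\zeta_i)_{i\notin D}:\sum_i a_i^*\zeta_i=0\}$, because $A_l\ne0$ and $B_l$ is invertible. ∎

If $D=\emptyset$, then $\theta^*+K$ consists of critical points with equal loss, and the Hessian is positive definite on $K^\perp$. So $\theta^*$ is a local minimum. If $D\ne\emptyset$, we call $\theta^*$ a *junction*. Let $P$ and $P^\perp$ be the orthogonal projections onto $K$ and $K^\perp$.

**Lemma 5.** *Suppose $h$ converges to a junction $\theta^*$. Then $P^\perp(h-\theta^*)=O(t^{-2})$, and $t(h-\theta^*)$ converges to some $\xi^*\in K$.*

- *If $\xi^*\ne0$, the quadratic form $Q=-D^3\ell(\theta^*)[\xi^*,\cdot,\cdot]$ on $K$ has a positive eigenvalue.*
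- *If $\xi^*=0$, then $h-\theta^*=O(t^{-2})$.*

*Proof.* For $\theta$ near $\theta^*$, put $G=G_{\theta^*}$, $\delta_i=w_i-w_i^*$ and $\Gamma=|\nabla\ell(\theta)|$. Also put
$$u=|P^\perp(\theta-\theta^*)|,\qquad S=\sum_{i\in D}|a_i||\delta_i|,\qquad e=\|f_\theta-f_{\theta^*}\|.$$
Then $e\le C(u+S)$, and
$$\ell(\theta)-\ell(\theta^*)=\tfrac12e^2-\sum_ia_iG(w_i).\tag{8}$$

*A gradient inequality.* Resetting $w_i$ to $w_i^*$ for $i\in D$ changes the gradient with respect to the other neurons by $O(S)$. After the reset, that partial gradient vanishes when $u=0$. Its derivative at $\theta^*$ has kernel $K$, because each omitted row of the Hessian is zero or repeats a retained row. Hence $u\le C(\Gamma+S)$.

For $i\in D$, the bounds $|a_i\nabla G_\theta(w_i)|\le\Gamma$ and $|\delta_i|\le C|\nabla G(w_i)|$ give $S\le C\Gamma+C|\theta-\theta^*|e$. Near $\theta^*$ we conclude that $u+S+e\le C\Gamma$.

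Next, $|G(w_i)|\le\Gamma+Ce\le C\Gamma$ and $|G(w_i)|\le C|\delta_i|^2$. So for every $i$,
$$|a_iG(w_i)|\le C|a_i||\delta_i|\,\Gamma^{1/2}\le C\Gamma^{3/2}.$$
By (8), $|\ell(\theta)-\ell(\theta^*)|\le C\Gamma^{3/2}$.

*Rates.* Along the flow, this inequality gives $\ell(h)-\ell(\theta^*)=O(t^{-3})$. It also bounds the remaining length by $C(\ell(h)-\ell(\theta^*))^{1/3}$. Thus $h-\theta^*=O(1/t)$. Then $\dot u\le-u/C+Ct^{-2}$ gives $u=O(t^{-2})$.

The bounded function $\xi=tP(h-\theta^*)$ satisfies, in the time $\tau=\log t$,
$$\frac{d\xi}{d\tau}=\xi+\nabla q(\xi)+O(e^{-\tau}).\tag{9}$$
Here $q$ is the cubic Taylor term of $-\ell$ on $K$. By (8), $q=\frac12\sum_{i\in D}a_i\,\delta_i^\top B_{l(i)}\delta_i$, where $l(i)$ is the cluster of $i$.

A bounded solution of an analytic gradient system with exponentially decaying forcing converges to an equilibrium (Huang and Takáč, 2001). So $\xi\to\xi^*$, with $\xi^*=-\nabla q(\xi^*)$.

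If $\xi^*\ne0$, then one of its components $\delta_i$ is nonzero. Let $v\in K$ transfer output weight to neuron $i$ from a neuron of the same cluster outside $D$. Then $Q(v,v)=0$ but $Q(v,\cdot)\ne0$, so $Q$ is indefinite.

If $\xi^*=0$, then (9) gives $d|\xi|/d\tau\ge|\xi|/2-Ce^{-\tau}$ for large $\tau$. Boundedness forces $\xi=O(e^{-\tau})$. ∎

**Proof of Theorem 2.** Since $\ell$ is analytic, a bounded $h$ converges to a critical point $\theta^*$ (Łojasiewicz, 1965), and $\ell(\theta^*)<\ell(0)$. By Lemmas 4 and 5, we must exclude three events:

- (a) $\theta^*$ is a strict saddle;
- (b) $\theta^*$ is a junction and $\xi^*\ne0$;
- (c) $\theta^*$ is a junction and $\xi^*=0$.

Suppose one of them has positive probability. By the theorems of Lusin and Egorov, it contains a compact set $\mathcal B$ of positive probability on which $\theta^*$ is continuous and $h\to\theta^*$ uniformly. In cases (b) and (c) we may also assume that the signs, the clusters and $D$ are constant, that $\xi^*$ is continuous, and that the asymptotics of Lemma 5 are uniform.

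Fix $\omega\in\mathcal B$. Choose $I$ and $O$ as in Theorem 3, and a compact neighborhood $V$ of the sites of $\theta^*$ disjoint from $\overline O$.

*Claim.* There are a time $T\ge T_*$, a nonzero orthogonal projection $\Pi$ and a constant $C$ with the following property. Let $\mathbf e$ be a finitely supported sequence, and let $\omega'=\omega+s\mathbf e\in\mathcal B$ with $s$ sufficiently small. Primes mark the objects belonging to $\omega'$. Put $\eta=\|g'-g\|_{C^3(V)}$. Then
$$|\Pi(h'(T)-h(T))|\le2\,|(1-\Pi)(h'(T)-h(T))|+C\eta.\tag{10}$$

In proving the claim we fix a small $\varepsilon$, then take $T$ large, and finally take $s$ small. The differential inequalities hold for almost every $t\ge T$.

*Case (a).* Let $\nu>0$ be the top eigenvalue of $-\nabla^2\ell(\theta^*)$, and let $\Pi$ be its spectral projection. Let $\nu_0\in[0,\nu)$ bound the other eigenvalues from above, and put $\bar\nu=(\nu+\nu_0)/2$. For $\Delta=h'-h$, put $\Delta_1=|\Pi\Delta|$ and $\Delta_2=|(1-\Pi)\Delta|$. Then
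$$\dot\Delta_1\ge\nu\Delta_1-\varepsilon(\Delta_1+\Delta_2)-C\eta,\qquad\dot\Delta_2\le\nu_0\Delta_2+\varepsilon(\Delta_1+\Delta_2)+C\eta.$$
So $Y=\Delta_1-\Delta_2$ satisfies $\dot Y\ge\bar\nu Y-C\eta$. Since $Y$ is bounded, $Y(T)\le C\eta$. This gives (10).

*Preparation for (b) and (c).* Let $\mathcal J$ be the affine space obtained from $\theta^*$ by transferring output weight within clusters, among neurons outside $D$. Near $\theta^*$, its points are critical and their Hessians are positive semidefinite with kernel $K$.

The critical point $\vartheta$ is nondegenerate, so it moves by $O(\eta)$ when $g$ is replaced by $g'$. Hence $\mathcal J'=\mathcal J+b$ for a vector $b=O(\eta)$. The function $\ell'(\cdot+b)-\ell$ has derivatives of orders one to three of size $O(\eta)$. On $\mathcal J$, its gradient vanishes and its Hessian annihilates $K$. By Lemma 5, its gradient at $h'-b$ is $O(\eta t^{-2})$.

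Thus $\Delta=h'-b-h$ satisfies
$$\dot\Delta=-\bar H(t)\Delta+O(\eta t^{-2}),$$
where $\bar H$ is the average of $\nabla^2\ell$ over the segment from $h$ to $h'-b$. Both ends of this segment converge to points of $\mathcal J$.

*Case (b).* Every point of the segment has the form $\bar\theta+\xi/t$, with $\bar\theta\in\mathcal J$ near $\theta^*$ and $\xi$ near $\xi^*$. Therefore:

- $\|tP\bar HP+Q\|\le\varepsilon$;
- $P\bar HP^\perp=O(1/t)$;
- $\bar H\succeq1/C$ on $K^\perp$.

Define $\nu,\nu_0,\bar\nu,\Pi$ from $Q$ as in case (a). Put $\Delta_1=|\Pi\Delta|$, $\Delta_2=|(P-\Pi)\Delta|$ and $\Delta_3=|P^\perp\Delta|$. Then
$$\begin{aligned}t\dot\Delta_1&\ge\nu\Delta_1-\varepsilon(\Delta_1+\Delta_2)-C\Delta_3-C\eta,\\ t\dot\Delta_2&\le\nu_0\Delta_2+\varepsilon(\Delta_1+\Delta_2)+C\Delta_3+C\eta,\\ t\dot\Delta_3&\le-t\Delta_3/C+C(\Delta_1+\Delta_2)+C\eta.\end{aligned}$$
For small $\varepsilon$ and large $T$, the function $Y=\Delta_1-\Delta_2-\varepsilon\Delta_3$ satisfies $t\dot Y\ge\bar\nu Y-C\eta$. Boundedness again gives $Y(T)\le C\eta$, and (10) follows.

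*Case (c).* The segment lies within $O(t^{-2})$ of $\mathcal J$. So $P\bar H=O(t^{-2})$ and $\bar H\succeq-Ct^{-2}$. It follows that $|\Delta(t)|\le C(|\Delta(T)|+\eta)$, and then
$$|P\Delta(\infty)-P\Delta(T)|\le\frac CT\,(|\Delta(T)|+\eta).$$
Let $\Pi$ project onto the coordinates $w_i$ with $i\in D$. Its range lies in $K$ and is orthogonal to the directions of $\mathcal J$. Hence $\Pi\Delta(\infty)=0$, and (10) follows for large $T$. The claim is proved.

*The set $\mathcal B$ is null.* By Theorem 3, some test function supported in $O$ makes $\delta h(T)$ a unit vector in the range of $\Pi$. This test function vanishes near $V$.

Approximate it in $C^3_{\rm loc}$ by a finite combination of the $g_k$ with zero gradient at $0$. This is possible because the test function satisfies that constraint, which has finite codimension. The coefficient sequence $\mathbf e$ preserves $\gamma$, and it can be taken from a fixed countable set.

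By Lemma 1, for a good enough approximation and small $s\ne0$, the left side of (10) exceeds $|s|/2$ while the right side is smaller than $|s|/2$. So $\omega$ is an isolated point of $\mathcal B\cap(\omega+\mathbb R\mathbf e)$.

For a fixed $\mathbf e$, the points isolated in this way meet each line parallel to $\mathbf e$ in a countable set. By Fubini's theorem they have Gaussian measure zero. Hence $\mathcal B$ is null, a contradiction.

Almost surely, then, $D=\emptyset$ and $\theta^*$ is a local minimum with all $a_i^*\ne0$ and $w_i^*\ne0$. Local minima of analytic functions are Lyapunov stable under gradient flow (Absil and Kurdyka, 2006). Together with Lemma 1, this gives the uniform convergence of $h_\alpha$. ∎

### A.5 Proof of Corollary 1

Normalize the $n$-sample loss $\ell_n$ by $1/n$, which only rescales time. By the law of large numbers, $\ell_n\to\ell$ in $C^3_{\rm loc}$ almost surely, and the same holds at each smaller width. The nondegenerate critical point $\vartheta$ of Lemma 4 therefore persists. So $\ell_n$ has an affine space of critical points $\theta^*+b_n+K$ with $b_n\to0$. On this space $\ell_n$ takes a constant value $\ell_n^*$.

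On a fixed neighborhood of $\theta^*$, the losses $\ell_n$ are uniformly strongly convex along $K^\perp$ for large $n$. There,
$$0\le\ell_n-\ell_n^*\le C|\nabla\ell_n|^2.$$
While an orbit stays in this neighborhood, its length is at most $C(\ell_n-\ell_n^*)^{1/2}$, evaluated at its starting point. Hence every orbit that enters a smaller fixed neighborhood stays in the larger one and converges to a local minimum. By Lemma 1(2), the limit trajectory of $\ell_n$ enters the smaller neighborhood for all large $n$. ∎
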